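# EXACT ORACLE INEQUALITIES AND MINIMAX RISK FOR SPARSE DICTIONARY LEARNING FROM 1-BIT DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the estimation of a bounded matrix from one noisy bit per entry. Haupt, Sidiropoulos and Giannakis proved an oracle inequality for this task, with constants multiplying an approximation error, a complexity penalty and a confidence term. We determine exactly which constants are possible, for every noise distribution. The answer is a variational formula involving a single entry. A sequential estimator attains it at every sample size, and no estimator improves on it. For $m\times n$ matrices generated by $p$ unknown atoms and $kn$ real coefficients, we bound the per-element risk by a multiple of $p/n+k\log(ep/k)/m$, with no factor $\log(mn)$. When the second term dominates and $p/k\to\infty$, we find the minimax risk to within a factor $1+o(1)$.

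***Index Terms***— Sparse dictionary learning, 1-bit quantization, oracle inequalities, minimax risk

## 1. INTRODUCTION

Suppose that each entry of a bounded matrix $\mathbf X^*\in\mathbb R^{m\times n}$ is perturbed by noise, and only the sign of the result is recorded. Accurate estimation is still possible if $\mathbf X^*$ is close to a candidate $\mathbf X$ with a short description length $\mathrm{pen}(\mathbf X)$. Indeed, Haupt, Sidiropoulos and Giannakis [1] showed that penalized maximum likelihood satisfies

$$\|\mathbf X^*-\widehat{\mathbf X}\|_F^2\le\min_{\mathbf X}\big\{a\|\mathbf X^*-\mathbf X\|_F^2+b\,\mathrm{pen}(\mathbf X)\big\}+d\log(1/\delta)$$

with probability at least $1-2\delta$. The whole cost of quantization lies in the constants $a,b,d$, which can be exponentially large in the signal amplitude. How much of this cost is unavoidable?

We answer this question by characterizing all triples $(a,b,d)$ that some estimator can guarantee over all candidate classes. This gives the optimal value of each constant and the exact trade-off among them. It also replaces the noise assumptions of [1] by a necessary and sufficient condition.

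We then consider products of an $m\times p$ dictionary and a coefficient matrix with $s=kn$ nonzero entries. For these, [1] gives a per-element error of order $(mp+s)\log(mn)/(mn)$. We remove the logarithm from the dictionary term and find the exact constant in the coefficient term. When the latter dominates, the minimax risk is asymptotic to $\Psi(k\log(p/k)/m)$, for a function $\Psi$ defined by a scalar estimation problem.

The observation model is that of 1-bit matrix completion [2], with every entry sampled. Soni et al. [3] extended [1] to missing data and other likelihoods, and Sambasivan and Haupt [4] gave lower bounds that match up to constants and a logarithm. For additive noise, Klopp et al. [5] found the minimax order for coefficients in a finite alphabet, with a logarithmic gap for real coefficients. Exact asymptotic constants are known for Gaussian sparse regression with an observed design [6, 7].

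Oracle inequalities with leading constant one are available for the Kullback–Leibler loss [8] and for the squared error of the mean response [9]. Converting them to the error in $\mathbf X^*$ loses noise-dependent factors. The closest precedent for a complete region of constants is Vovk's theorem on prediction with expert advice [10], where outcomes are observed without noise. The reduction of filtering to prediction in [11] needs an invertible channel, which a 1-bit observation of a real number is not. To our knowledge, neither the region of constants nor the sharp minimax risk was known for the present model.

Our analysis draws on several existing ideas. The estimator chooses its weight updates by convex optimization, following exploration by optimization [12, 13] and its high-probability version [14]. Charging error to information gained is a method of [15, 16]. The converse uses soft covering [17, 18], together with the observation that a random code above capacity is as hard to estimate as an i.i.d. input [19]. For dictionaries, we combine an averaging argument like the area theorem of coding theory [20], local entropy bounds [21], and classical volume estimates for complex varieties, of the kind used in [22].

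Section 2 sets up the problem and Section 3 states the results. Section 4 contains the lemmata and the proofs of both theorems. Section 5 concludes.

## 2. PROBLEM FORMULATION

Fix an amplitude bound $R>0$, and let $\Omega=[-R,R]$ and $N=mn$. We index matrix entries by $i\in[N]$, write $\|\cdot\|$ for the Euclidean (Frobenius) norm, and use natural logarithms. For an unknown $\mathbf X^*\in\Omega^N$ we observe

$$Z_i=\mathbf 1\{W_i\le X_i^*\},\qquad i\in[N],\tag{1}$$

where the $W_i$ are i.i.d. with known distribution function $F$. Unless more is stated, we assume only that $F$ is not constant on $\Omega$. Put $P_u(1)=F(u)$ and $P_u(0)=1-F(u)$. Let $\mathrm{kl}(r,q)$ be the Kullback–Leibler divergence $\mathrm D(\mathrm{Bern}(r)\|\mathrm{Bern}(q))$.

A *penalized class* is a nonempty countable set $\mathcal X\subset\Omega^N$ with penalties satisfying Kraft's inequality,

$$\sum_{\mathbf X\in\mathcal X}e^{-\mathrm{pen}(\mathbf X)}\le1.\tag{2}$$

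Our penalties are thus those of [1] multiplied by $\log2$. For $a,b\in(0,\infty)$, let

$$\mathrm{Or}(\mathbf X^*)=\min_{\mathbf X\in\mathcal X}\big\{a\|\mathbf X^*-\mathbf X\|^2+b\,\mathrm{pen}(\mathbf X)\big\}.$$

To cover all noise distributions, we allow a per-element error floor $c\ge0$; the setting of [1] is $c=0$. For $d\in(0,\infty)$, call $(a,b,d;c)$ *achievable* if, for every $N$, every penalized class and every $\delta\in(0,1)$, some possibly randomized estimator satisfies

$$\Pr\Big(\|\mathbf X^*-\widehat{\mathbf X}\|^2\le\mathrm{Or}(\mathbf X^*)+d\log(1/\delta)+cN\Big)\ge1-\delta\quad\text{for all }\mathbf X^*\in\Omega^N.\tag{3}$$

The value $d=\infty$ stands for the corresponding requirement in expectation,

$$\mathbb E\|\mathbf X^*-\widehat{\mathbf X}\|^2\le\mathrm{Or}(\mathbf X^*)+cN\quad\text{for all }\mathbf X^*\in\Omega^N.\tag{4}$$

We call $F$ *regular* if it has a density $f$ with $0<C_\ell\le f\le C_u<\infty$ on $\Omega$, and if $F(-R)>0$ and $F(R)<1$. These are the conditions under which the constants in [1] are finite. We write $L=C_u/C_\ell$.

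## 3. MAIN RESULTS

Our characterization involves three scalars: a true entry $U$, a candidate entry $V$, and a bit $Z$. A *test law* is a finitely supported law $Q$ of $(U,V,Z)$ on $\Omega^2\times\{0,1\}$ such that

$$K(Q)=\mathbb E\,\mathrm{kl}\big(Q(Z=1\mid U,V),F(U)\big)<\infty.$$

The quantity $K(Q)$ measures how far the bit departs from model (1). With $I$ denoting mutual information, define

$$\Phi(a,b,d)=\sup_Q\Big\{\mathbb E\,\mathrm{Var}(U\mid Z)-a\,\mathbb E(U-V)^2-b\,I(V;Z)-d\,K(Q)\Big\}.\tag{5}$$

We use the convention $\infty\cdot0=0$, so only laws with $K(Q)=0$ matter when $d=\infty$. Note that $0\le\Phi\le R^2$.

**Theorem 3.1.** *Let $a,b\in(0,\infty)$, $d\in(0,\infty]$ and $c\ge0$. Then $(a,b,d;c)$ is achievable if and only if*

$$c\ge\Phi(a,b,d).$$

*When this holds, the estimator can be taken deterministic and independent of $\delta$. When it fails, for every sufficiently large $N$ there is a finite class with constant penalty (and a value of $\delta$, if $d<\infty$) for which no estimator meets the requirement.*

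The converse is therefore unaffected by adding $o(N)$ to the bound, or by replacing $1-\delta$ with $1-2\delta$.

For $c=0$, the extreme values of the constants have simple expressions. When $F$ is continuous and strictly increasing on $\Omega$, set

$$\kappa=\sup_{u\ne v}\frac{(u-v)^2}{\mathrm{kl}(F(u),F(v))},\qquad \theta=\sup_U\frac{\big(\mathbb EU-F^{-1}(\mathbb EF(U))\big)^2}{\mathrm{Var}(U)}.\tag{6}$$

Here $u,v\in\Omega$, and $U$ ranges over nonconstant, finitely supported random variables in $\Omega$.

**Corollary 3.1.** *Let $F$ be continuous and strictly increasing on $\Omega$.*

*(i) If $(a,b,d;0)$ is achievable, then $a\ge1+\theta$, $b\ge\kappa$ and $d\ge\kappa$.*

*(ii) If $\theta,\kappa<\infty$ and $a\ge1$, then $(a,b,d;0)$ is achievable whenever*

$$\frac{\theta}{a-1}+\frac\kappa b+\frac\kappa d\le1\qquad(\text{with }0/0=0).\tag{7}$$

*(iii) If $F$ has a density with $0<C_\ell\le f\le C_u<\infty$ on $\Omega$, then $a=(1+L)/2$ and $b=d=C_\ell^{-2}$ are achievable with $c=0$. Moreover, $\theta\le(L-1)^2/(4L)$.*

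Before the proof, we describe some consequences. An inequality of the form given in [1] exists exactly when $\theta$ and $\kappa$ are finite. The infima of its three constants are then $1+\theta$, $\kappa$ and $\kappa$. Leading constant one is possible only when $F$ is affine on $\Omega$.

The constants in the proof of [1, Theorem 3.1] satisfy

$$a\ge\frac{\gamma L^2}2,\qquad b\ge\frac{3\gamma}{2C_\ell^2},\qquad d\ge\frac{3\gamma}{C_\ell^2},\qquad\text{where }\gamma=\max_{x=\pm R}\frac1{2F(x)(1-F(x))}\ge2.$$

Part (iii) improves all three at once, for every regular $F$. It also improves on the leading constant $L^2$ obtained by applying [9] to the Bernoulli means.

For standard logistic noise, $\mathrm{kl}(F(u),F(v))=f(x)(u-v)^2/2$ for some $x$ between $u$ and $v$. Hence $L=\cosh^2(R/2)$ and $\kappa=8L$, and the comparison is as follows. The second row applies to uniform penalties, and converts the divergence using the bounds on $f$.

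| | $a$ | $b$ | $d$ |
|---|---|---|---|
| Penalized likelihood [1] | $\ge L^3$ | $\ge48L^3$ | $\ge96L^3$ |
| KL aggregation [8, Theorem 3.2] | $L$ | $64L^2$ | $64L^2$ |
| Achieved together, by (7) | $1+3\theta\le L$ | $24L$ | $24L$ |
| Infimum of each constant | $1+\theta$ | $8L$ | $8L$ |

*Proof of Corollary 3.1.* By Theorem 3.1, we must decide when $\Phi(a,b,d)=0$.

(i) Suppose $\Phi=0$. Fix $u\neq v$ and $r\in[0,1]$ with $\mathrm{kl}(r,F(u))$ and $\mathrm{kl}(r,F(v))$ finite. With probability $\epsilon$, let $U=V=u$ and $Z\sim\mathrm{Bern}(r)$. Otherwise let $U=V=v$ and $Z\sim P_v$. Then $K=\epsilon\,\mathrm{kl}(r,F(u))$ and $I(V;Z)\le\epsilon\,\mathrm{kl}(r,F(v))$. Bayes' rule gives $\mathbb E\,\mathrm{Var}(U\mid Z)=(1+o(1))\epsilon(u-v)^2$ as $\epsilon\to0$. Thus

$$(u-v)^2\le b\,\mathrm{kl}(r,F(v))+d\,\mathrm{kl}(r,F(u)).$$

The choices $r=F(u)$ and $r=F(v)$ yield $b\ge\kappa$ and $d\ge\kappa$.

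Next, take $U_0$ as in (6) and put $w=F^{-1}(\mathbb EF(U_0))$. With probability $\epsilon$ let $(U,V)=(U_0,\mathbb EU_0)$, and otherwise let $U=V=w$. Draw $Z\sim P_U$. In both branches $Z$ has law $P_w$, so $I(V;Z)=K=0$. Since $\mathbb E[U\mid Z]=w+O(\epsilon)$, we obtain

$$\epsilon\,\mathbb E(U_0-w)^2-O(\epsilon^2)\le a\epsilon\,\mathrm{Var}(U_0).$$

Letting $\epsilon\to0$ gives $a\ge1+\theta$.

(ii) Define $G(r)$ by clipping $r$ to $F(\Omega)$ and then applying $F^{-1}$. Clipping two probabilities to an interval either merges them or moves them toward each other, so it does not increase their divergence. Hence $(G(r)-G(q))^2\le\kappa\,\mathrm{kl}(r,q)$ for all $r,q\in[0,1]$.

Fix a test law, and put $q=Q(Z=1)$ and $w=G(q)$. Conditionally on $V$, let $\mu$ and $\sigma^2$ be the mean and variance of $U$, and let $r=Q(Z=1\mid V)$ and $\bar r=\mathbb E[F(U)\mid V]$. Then

$$\mathbb E\sigma^2\le\mathbb E(U-V)^2,\qquad \mathbb E\,\mathrm{kl}(r,q)=I(V;Z),\qquad \mathbb E\,\mathrm{kl}(r,\bar r)\le K(Q),$$

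the last by joint convexity. Since $\mathbb E\,\mathrm{Var}(U\mid Z)\le\mathbb E(U-w)^2$, it suffices to prove

$$\sigma^2+(\mu-w)^2\le a\sigma^2+b\,\mathrm{kl}(r,q)+d\,\mathrm{kl}(r,\bar r).\tag{8}$$

Passing from $\mu$ to $w$ through $G(\bar r)$ and $G(r)$ gives

$$|\mu-w|\le\sqrt\theta\,\sigma+\sqrt{\kappa\,\mathrm{kl}(r,\bar r)}+\sqrt{\kappa\,\mathrm{kl}(r,q)}.$$

Now (8) follows from (7) and the Cauchy–Schwarz inequality.

(iii) Keep this notation. Let $a=(1+L)/2$, $x=|\mu-w|$, $y=(\sigma^2+x^2)^{1/2}$ and $\Gamma=|\bar r-F(w)|/C_\ell$. The variable $(F(U)-F(w))/C_\ell$ differs from $a(U-w)$ by at most $(a-1)|U-w|$. Therefore

$$\Gamma\ge ax-(a-1)y.\tag{9}$$

We claim that $\Gamma^2\ge ax^2-(a-1)y^2$. If the right side of (9) is negative, then $ax^2\le axy\le(a-1)y^2$ and the claim is trivial. Otherwise it follows from the identity

$$(ax-(a-1)y)^2=ax^2-(a-1)y^2+a(a-1)(y-x)^2.$$

The claim says that $y^2\le a\sigma^2+\Gamma^2$. Since $\bar r\in F(\Omega)$, Pinsker's inequality gives

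$$C_\ell^2\Gamma^2\le(\bar r-q)^2\le\mathrm{kl}(r,q)+\mathrm{kl}(r,\bar r).$$

This proves (8). Finally, (9) holds for any $w\in\Omega$. Taking $w=G(\bar r)$ gives $ax\le(a-1)y$, which rearranges to $x^2\le\sigma^2(L-1)^2/(4L)$. □

We now turn to dictionaries. For $1\le s\le pn$, let

$$\mathcal S_s=\{\mathbf{DA}\in\Omega^{m\times n}:\ \mathbf D\in\mathbb R^{m\times p},\ \mathbf A\in\mathbb R^{p\times n},\ \|\mathbf A\|_0\le s\}.$$

No bounds are imposed on the factors. The minimax per-element risk is

$$\mathcal R_s=\inf_{\widehat{\mathbf X}}\sup_{\mathbf X^*\in\mathcal S_s}\frac{\mathbb E\|\mathbf X^*-\widehat{\mathbf X}\|^2}{mn}.$$

For a finitely supported law $\pi$ on $\Omega$, draw $U\sim\pi$ and $Z\sim P_U$. Write $\mathrm{mmse}(\pi)=\mathbb E\,\mathrm{Var}(U\mid Z)$ and $I(\pi)=I(U;Z)$. Define

$$\Psi(\rho)=\sup\Big\{\sum_l t_l\,\mathrm{mmse}(\pi_l):\ \sum_l t_l\,I(\pi_l)\le\rho\Big\},\tag{10}$$

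where the supremum is over finite families of such laws and probability vectors $(t_l)$.

**Theorem 3.2.** *Let $F$ be regular.*

*(i) There is a constant $C$, depending only on $F$ and $R$, with the following property. For $0<\eta\le1/2$, put*

$$B_\eta(s)=\frac{s\log(pn/s)+C(mp+s)\log(1/\eta)}{1-\eta}.$$

*Then $\mathcal R_s\le\Psi(B_\eta(s)/(mn))$. Moreover, one estimator, not depending on $s$, satisfies $\mathbb E\|\mathbf X^*-\widehat{\mathbf X}\|^2\le\kappa B_\eta(s)$ for all $s$ and all $\mathbf X^*\in\mathcal S_s$.*

*(ii) Consider any sequence of positive integers $(m,n,p,k)$ along which*

$$p/k\to\infty,\qquad mp=o\big(kn\log(p/k)\big),\qquad \rho:=\frac{k\log(p/k)}m=O(1).$$

*Then $\mathcal R_{kn}=(1+o(1))\Psi(\rho)$. In particular, if $\rho\to0$, then*

$$\mathcal R_{kn}=(1+o(1))\,\kappa\,\frac{k\log(p/k)}m.$$

*The same asymptotics hold if the entries of $\mathbf D$ are bounded by $1$, those of $\mathbf A$ are bounded by some $A_{\max}\ge R$, and each column of $\mathbf A$ has at most $k$ nonzero entries.*

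Thus the constant $\kappa$ is forced by sparse dictionary models themselves, and not only by arbitrary candidate classes. For logistic noise and $\rho\to0$, the minimax risk is asymptotic to $8\cosh^2(R/2)\,k\log(p/k)/m$.

## 4. USEFUL LEMMATA AND PROOFS OF THEOREMS 3.1 AND 3.2

We first record three classical facts.

**Minimax principle** [23]. Let $(\varphi_\alpha)$ be continuous convex functions on a compact convex subset of a Euclidean space. If every finite convex combination of them has minimum at most $t$, then some point satisfies $\varphi_\alpha\le t$ for all $\alpha$.

**Volumes of varieties** [24, §§15, 17]. Let $\mathcal V$ be an irreducible complex affine variety of dimension $h\ge1$, and let $\omega_h$ be the volume of the unit ball of $\mathbb C^h$. For $x\in\mathcal V$ and $\tau>0$,

$$\omega_h\tau^{2h}\le\mathrm{vol}_{2h}\big(\mathcal V\cap B(x,\tau)\big)\le\deg(\mathcal V)\,\omega_h\tau^{2h}.\tag{11}$$

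**Bézout's inequality** [25]. The common zero set of $h$ complex polynomials of degree at most two has at most $2^h$ irreducible components.

Below, $C$ denotes a constant that depends only on $F$ and $R$ and may change between occurrences.

### 4.1. Lemmata

The first lemma supplies one step of the sequential estimator. It produces an estimate $h_z$ and a weight update $g_z$ for each value $z$ of the next bit. We abbreviate $\Phi=\Phi(a,b,d)$.

**Lemma 4.1.** *Let $(w_j)$ be a strictly positive probability vector on a finite set, and let $v_j\in\Omega$. There exist $h_0,h_1\in\Omega$ and numbers $g_z(j)>0$, with $\sum_jw_jg_z(j)=1$ for $z=0,1$, such that*

$$\ell_z(u,j)=(u-h_z)^2-a(u-v_j)^2-b\log g_z(j)$$

*satisfies, for all $u\in\Omega$ and all $j$,*

$$\sum_zP_u(z)e^{\ell_z(u,j)/d}\le e^{\Phi/d}\ \ \text{if }d<\infty,\qquad \sum_zP_u(z)\ell_z(u,j)\le\Phi\ \ \text{if }d=\infty.\tag{12}$$

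*Proof.* Fix $\epsilon\in(0,1)$. Consider the compact convex set of pairs $(h,g)$ with $h\in\Omega^2$, $\sum_jw_jg_z(j)=1$ and $g_z(j)\ge\epsilon$. For each triple $(u,j,r)$ with $d\,\mathrm{kl}(r,F(u))<\infty$, the function

$$\varphi_{u,j,r}(h,g)=r\,\ell_1(u,j)+(1-r)\,\ell_0(u,j)-d\,\mathrm{kl}(r,F(u))$$

is continuous and convex on this set.

A finite convex combination of these functions is an expectation over a random triple $(U,J,r)$. Set $V=v_J$ and draw $Z\sim\mathrm{Bern}(r)$. By convexity, the law $Q$ of $(U,V,Z)$ is a test law with $K(Q)\le\mathbb E\,\mathrm{kl}(r,F(U))$. Put $\bar w(v)=\sum_{j:v_j=v}w_j$, and choose

$$h_z=\mathbb E[U\mid Z=z],\qquad g_z(j)=\epsilon+(1-\epsilon)\frac{Q(V=v_j\mid Z=z)}{\bar w(v_j)}.$$

If $Q(Z=z)=0$, take $h_z=0$ and $g_z\equiv1$ instead. This pair is feasible, and

$$\mathbb E\log g_Z(J)\ge\log(1-\epsilon)+I(V;Z)+\mathrm D(Q_V\|\bar w)\ge\log(1-\epsilon)+I(V;Z).$$

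Hence $\mathbb E\varphi_{U,J,r}(h,g)\le\Phi_\epsilon$, where $\Phi_\epsilon=\Phi-b\log(1-\epsilon)$.

By the minimax principle, a single pair satisfies $\varphi_{u,j,r}\le\Phi_\epsilon$ for all triples. For $d<\infty$, the Gibbs variational formula gives

$$\max_r\varphi_{u,j,r}=d\log\sum_zP_u(z)e^{\ell_z(u,j)/d}.$$

For $d=\infty$, the only allowed value is $r=F(u)$. In both cases (12) holds with $\Phi_\epsilon$ in place of $\Phi$.

Finally, let $\epsilon\to0$. Since $g_z(j)\le1/w_j$, the pairs converge along a subsequence, and the $\ell_z$ are uniformly bounded below. As $F$ is nonconstant, each $z$ has $P_u(z)>0$ for some $u$. The inequalities just proved therefore keep each $g_z(j)$ away from zero, and the limit satisfies (12). □

The next lemma shows that knowing a large enough random list containing the candidate does not help in estimating the signal.

**Lemma 4.2.** *Fix a test law $Q$ and $\epsilon>0$, and let $M=\lceil e^{N(I(V;Z)+\epsilon)}\rceil$. Draw a list $\mathcal C$ of $M$ independent vectors with law $Q_V^{\otimes N}$. Choose $\mathbf V$ uniformly from the list, and draw the pairs $(U_i,Z_i)$ independently from $Q(\cdot\mid V_i)$. Then, as $N\to\infty$,*

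$$\mathbb E\big\|\mathbf U-\mathbb E[\mathbf U\mid\mathbf Z,\mathcal C]\big\|^2\ge N\big(\mathbb E_Q\mathrm{Var}(U\mid Z)-o(1)\big).$$

*Proof.* Fix $i$ and let $Y=(U_i,\mathbf Z)$. Let $P_{\mathcal C}$ be the law of $Y$ given $\mathcal C$, and let $P$ be its unconditional law. Unconditionally, the triples $(U_l,V_l,Z_l)$ are i.i.d. with law $Q$.

For $P(y)>0$, put $\lambda(\mathbf v,y)=P(y\mid\mathbf v)/P(y)$. The ratio $P_{\mathcal C}(y)/P(y)$ is the average of $\lambda(\cdot,y)$ over the list, hence an average of $M$ i.i.d. variables of mean one. Split each variable according to whether it exceeds $\tau=e^{N(I(V;Z)+\epsilon/2)}$. The lower part has variance at most $\tau$. The mean absolute deviation of the upper part is at most twice its mean. Summing against $P(y)$ gives

$$\mathbb E\|P_{\mathcal C}-P\|_1\le\sqrt{\tau/M}+2\Pr\big(\lambda(\mathbf V,Y)>\tau\big).$$

Here $\log\lambda(\mathbf V,Y)$ is the sum of one bounded term and $N-1$ bounded i.i.d. terms of mean $I(V;Z)$. So the right side tends to zero, uniformly in $i$.

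Under $P$, every function of $\mathbf Z$ estimates $U_i$ with mean squared error at least $\mathbb E_Q\mathrm{Var}(U\mid Z)$. For an $\Omega$-valued function, replacing $P$ by $P_{\mathcal C}$ changes that error by at most $4R^2\|P_{\mathcal C}-P\|_1$. Average over $\mathcal C$ and sum over $i$. □

The remaining lemmata are used only for Theorem 3.2, and assume that $F$ is regular.

**Lemma 4.3.** *Every $\pi$ satisfies $\mathrm{mmse}(\pi)\le\kappa I(\pi)$ and $I(\pi)\le C\,\mathrm{mmse}(\pi)$, and the constant $\kappa$ is best possible. The function $\Psi$ is concave and nondecreasing, with $0\le\Psi(\rho)\le\kappa\rho$ and $\Psi(\rho)/\rho\to\kappa$ as $\rho\to0$.*

*Proof.* Pinsker's inequality gives $\kappa\le1/(2C_\ell^2)<\infty$. Let $q=\mathbb EF(U)$. Then

$$\mathrm{mmse}(\pi)\le\mathbb E(U-F^{-1}(q))^2\le\kappa\,\mathbb E\,\mathrm{kl}(F(U),q)=\kappa I(\pi).$$

The two-point laws in the proof of Corollary 3.1(i), with $r=F(u)$, show that $\kappa$ is best possible.

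Let $\zeta=\min\{F(-R),1-F(R)\}>0$. Bounding $\mathrm{kl}$ by the $\chi^2$ divergence gives $I(\pi)\le C_u^2\mathrm{Var}(U)/\zeta^2$. With $h_z=\mathbb E[U\mid Z=z]$, we also have

$$\mathrm{mmse}(\pi)=\sum_z\mathbb E\big[P_U(z)(U-h_z)^2\big]\ge2\zeta\,\mathrm{Var}(U).$$

This proves the second inequality.

Concavity, monotonicity and the bounds on $\Psi$ now follow from (10). Combining $\pi$ with a point mass in (10) gives $\Psi(\rho)\ge\rho\,\mathrm{mmse}(\pi)/I(\pi)$ for $0<\rho\le I(\pi)$, which yields the limit. □

Next, we show that a model given by quadratic polynomials costs only a constant per parameter.

**Lemma 4.4.** *Let $S\subset\Omega^t$ be a nonempty subset of the image of a polynomial map $\mathbb R^\nu\to\mathbb R^t$ of degree at most two, with $\nu\ge1$. There is an estimator based on the $t$ bits (1) such that $\mathbb E\|\widehat{\mathbf x}-\mathbf x^*\|^2\le C\nu$ for all $\mathbf x^*\in S$.*

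*Proof.* Extend the map to $\mathbb C^\nu$, and let $\mathcal V$ be the Zariski closure of its image. It is irreducible, of dimension $h\le\nu$. If $h=0$, then $S$ is a single point, so assume $h\ge1$.

The image contains a dense Zariski-open subset of $\mathcal V$. Hence a generic affine subspace of codimension $h$ meets $\mathcal V$ in $\deg\mathcal V$ points, all in the image. Its preimage is defined by $h$ equations of degree at most two, and each irreducible component of the preimage maps to a single point. Bézout's inequality gives $\deg\mathcal V\le2^\nu$.

Let $\mathcal N$ be a maximal $\sqrt\nu$-separated subset of $S$, and choose $\mathbf x^\circ\in\mathcal N$ within $\sqrt\nu$ of $\mathbf x^*$. The open balls of radius $\sqrt\nu/2$ about the points of $\mathcal N$ are disjoint. Comparing volumes with (11), we obtain

$$\#\{\mathbf x\in\mathcal N:\|\mathbf x-\mathbf x^\circ\|\le j\sqrt\nu\}\le2^\nu(2j+1)^{2\nu},\qquad j\ge1.\tag{13}$$

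Let $\widehat{\mathbf x}$ minimize $\|\mathbf Z-F(\mathbf x)\|$ over $\mathcal N$, with $F$ applied entrywise. Write

$$\xi=\mathbf Z-F(\mathbf x^*),\qquad \beta=F(\mathbf x^\circ)-F(\mathbf x^*),\qquad v_{\mathbf x}=F(\mathbf x)-F(\mathbf x^\circ).$$

Optimality gives $\|v_{\widehat{\mathbf x}}\|^2\le2\langle\xi-\beta,v_{\widehat{\mathbf x}}\rangle$. Since $2|\langle\beta,v\rangle|\le4\|\beta\|^2+\|v\|^2/4$, it follows that

$$\tfrac18\|v_{\widehat{\mathbf x}}\|^2\le4\|\beta\|^2+\max_{\mathbf x\in\mathcal N}\big\{2\langle\xi,v_{\mathbf x}\rangle-\tfrac58\|v_{\mathbf x}\|^2\big\}.$$

Hoeffding's lemma gives $\mathbb Ee^{2\langle\xi,v\rangle}\le e^{\|v\|^2/2}$. By Jensen's inequality and (13), the expected maximum is at most

$$\log\sum_{\mathbf x\in\mathcal N}e^{-C_\ell^2\|\mathbf x-\mathbf x^\circ\|^2/8}\le\nu\log\sum_{j\ge1}2(2j+1)^2e^{-C_\ell^2(j-1)^2/8}\le C\nu.$$

To finish, use $\|\beta\|^2\le C_u^2\nu$ and $\|\widehat{\mathbf x}-\mathbf x^*\|\le\|v_{\widehat{\mathbf x}}\|/C_\ell+\sqrt\nu$. □

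The last lemma separates the cost of the support from that of the real parameters, at almost no loss in the constant multiplying the former. For a nonempty $J\subset[p]\times[n]$, let $S_J$ be the set of products $\mathbf{DA}\in\Omega^N$ with $\mathbf A$ supported in $J$. We write $\mathbf Z_{-i}$ for all bits other than $Z_i$, and $H$ for entropy.

**Lemma 4.5.** *Let $(\mathbf X,J)$ be a finitely supported random pair with $\mathbf X\in S_J$, and generate $\mathbf Z$ from $\mathbf X$ by (1). For $0<\eta\le1/2$,*

$$\sum_iI(X_i;Z_i\mid\mathbf Z_{-i})\le\frac{H(J)+C\log(1/\eta)\,\mathbb E(mp+|J|)}{1-\eta}.$$

*Proof.* For $t\in[N]$, let $\alpha_t$, $\beta_t$ and $\gamma_t$ be the respective averages of

$$I(X_i;Z_i\mid\mathbf Z_{T\setminus i}),\qquad I(J;Z_i\mid\mathbf Z_{T\setminus i}),\qquad I(X_i;Z_i\mid\mathbf Z_{T\setminus i},J)$$

over all $T\subset[N]$ of size $t$ and all $i\in T$. Given $X_i$, the bit $Z_i$ is independent of $J$ and the other bits. So the first quantity equals $H(Z_i\mid\mathbf Z_{T\setminus i})-H(Z_i\mid X_i)$. It follows that $\alpha_t$ is nonincreasing and that $\alpha_t=\beta_t+\gamma_t$.

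Averaging the chain rule over all orderings of the entries gives $\sum_t\beta_t=I(J;\mathbf Z)\le H(J)$.

Lemma 4.3, applied to the conditional laws of $X_i$, gives

$$I(X_i;Z_i\mid\mathbf Z_{T\setminus i},J)\le C\,\mathbb E\,\mathrm{Var}(X_i\mid\mathbf Z_T,J).$$

The restriction of $S_J$ to the coordinates in $T$ satisfies the hypothesis of Lemma 4.4 with $\nu=mp+|J|$. Since the posterior mean minimizes squared error,

$$\sum_{i\in T}\mathbb E\,\mathrm{Var}(X_i\mid\mathbf Z_T,J)\le C\,\mathbb E(mp+|J|).$$

Hence $\gamma_t\le C\,\mathbb E(mp+|J|)/t$. Summing over $\eta N<t\le N$ yields

$$(1-\eta)N\alpha_N\le H(J)+C\big(1+\log(1/\eta)\big)\mathbb E(mp+|J|).$$

The left side of the claimed inequality is $N\alpha_N$, and $\log(1/\eta)\ge\log2$. □

### 4.2. Proof of Theorem 3.1

**Achievability.** Suppose $c\ge\Phi$. Fix $\mathbf X^*$, and let $\mathbf X^\circ$ attain $\mathrm{Or}(\mathbf X^*)$. By (2), the set

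$$\mathcal X_0=\{\mathbf X\in\mathcal X:b\,\mathrm{pen}(\mathbf X)<4R^2N\}$$

is finite. If $\mathbf X^\circ\notin\mathcal X_0$, every $\Omega^N$-valued estimator meets the required bound. We may therefore assume $\mathbf X^\circ\in\mathcal X_0$.

The estimator starts from the probability vector $w_0(\mathbf X)\propto e^{-\mathrm{pen}(\mathbf X)}$ on $\mathcal X_0$. At step $i=1,\dots,N$, it applies Lemma 4.1 to the weights $w_{i-1}$ and the values $(X_i)_{\mathbf X\in\mathcal X_0}$. This is a convex feasibility problem that involves only earlier bits. With its solution $(h,g)$, the estimator sets

$$\widehat X_i=h_{Z_i},\qquad w_i(\mathbf X)=w_{i-1}(\mathbf X)\,g_{Z_i}(\mathbf X).$$

Each $w_i$ is again a strictly positive probability vector.

Let $\Sigma$ be the sum over all steps of $\ell_{Z_i}(X_i^*,\mathbf X^\circ)$. The logarithms telescope. Since $w_N\le1$ and $w_0\ge e^{-\mathrm{pen}}$,

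$$\Sigma=\|\mathbf X^*-\widehat{\mathbf X}\|^2-a\|\mathbf X^*-\mathbf X^\circ\|^2-b\log\frac{w_N(\mathbf X^\circ)}{w_0(\mathbf X^\circ)}\ge\|\mathbf X^*-\widehat{\mathbf X}\|^2-\mathrm{Or}(\mathbf X^*).$$

Apply (12) conditionally at each step. For $d<\infty$ this gives $\mathbb Ee^{\Sigma/d}\le e^{N\Phi/d}$, and Markov's inequality yields (3) for every $\delta$. For $d=\infty$ it gives $\mathbb E\Sigma\le N\Phi$, which yields (4).

**Converse.** Suppose $c<\Phi$. Choose a test law $Q$ whose value in (5) exceeds $c$, and write

$$E_0=\mathbb E\,\mathrm{Var}(U\mid Z),\quad A_0=\mathbb E(U-V)^2,\quad I_0=I(V;Z),\quad K_0=K(Q).$$

First let $d<\infty$. Choose $\epsilon>0$ so small that

$$E_0-\epsilon>a(A_0+\epsilon)+b(I_0+2\epsilon)+d(K_0+2\epsilon)+c.\tag{14}$$

Draw $\mathcal C$ as in Lemma 4.2. Its distinct members, each with penalty $\log M$, form a penalized class, and $\log M\le N(I_0+2\epsilon)$ for large $N$. Put $\delta=e^{-N(K_0+2\epsilon)}$. Suppose that each of the finitely many possible lists has an estimator satisfying (3). Clipping reduces the error, so we may assume these estimators take values in $\Omega^N$.

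Let $\mathbb Q$ be the law of the experiment in Lemma 4.2, including any independent randomness used by the estimator. Let $\mathbb P$ be the law in which $(\mathcal C,\mathbf V,\mathbf U)$ is drawn in the same way, but $\mathbf Z$ is generated by (1) with $\mathbf X^*=\mathbf U$. Since $K_0<\infty$, we have $\mathbb Q\ll\mathbb P$, and

$$\log\frac{d\mathbb Q}{d\mathbb P}=\sum_i\log\frac{Q(Z_i\mid U_i,V_i)}{P_{U_i}(Z_i)}.$$

Under $\mathbb Q$, this is a sum of bounded i.i.d. terms of mean $K_0$. Let $\mathcal E$ be the event that

$$\|\mathbf U-\widehat{\mathbf X}\|^2>N(E_0-\epsilon),\qquad\|\mathbf U-\mathbf V\|^2\le N(A_0+\epsilon),\qquad\log\frac{d\mathbb Q}{d\mathbb P}\le N(K_0+\epsilon).$$

By Lemma 4.2, the variable $\|\mathbf U-\widehat{\mathbf X}\|^2/N\in[0,4R^2]$ has $\mathbb Q$-mean at least $E_0-o(1)$. So the first condition has $\mathbb Q$-probability at least $\epsilon/(8R^2)$ for large $N$. The other two have $\mathbb Q$-probability tending to one, by the law of large numbers. Thus, for all large $N$,

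$$\mathbb P(\mathcal E)\ge e^{-N(K_0+\epsilon)}\,\mathbb Q(\mathcal E)\ge\frac{\epsilon}{16R^2}\,e^{-N(K_0+\epsilon)}>\delta.$$

Since $\mathbf V$ is a candidate, (14) shows that the error bound in (3) fails on $\mathcal E$. But conditioning on $(\mathcal C,\mathbf V,\mathbf U)$ and applying (3) gives $\mathbb P(\mathcal E)\le\delta$, a contradiction.

If $d=\infty$, then $K_0=0$ and $\mathbb P=\mathbb Q$. Averaging (4) and using Lemma 4.2 gives

$$E_0-o(1)\le aA_0+b(I_0+2\epsilon)+c.$$

This is false for small $\epsilon$ and all large $N$. □

### 4.3. Proof of Theorem 3.2

**Upper bounds.** Take any finitely supported prior on pairs $(\mathbf X,J)$ with $\mathbf X\in S_J$. The weights $2^{-|J|}\binom{pn}{|J|}^{-1}$ sum to at most one over nonempty $J$, so

$$H(J)\le\mathbb E\big[|J|\log(2epn/|J|)\big].$$

Let $\Lambda=\sum_iI(X_i;Z_i\mid\mathbf Z_{-i})$. Lemma 4.5 gives $\Lambda\le\mathbb EB_\eta(|J|)$, for a suitable $C$ in the definition of $B_\eta$.

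Let $\pi_i$ be the conditional law of $X_i$ given $\mathbf Z_{-i}$. The Bayes risk equals $\sum_i\mathbb E\,\mathrm{mmse}(\pi_i)$, while $\Lambda=\sum_i\mathbb EI(\pi_i)$. By (10) and Lemma 4.3,

$$\mathbb E\big\|\mathbf X-\mathbb E[\mathbf X\mid\mathbf Z]\big\|^2\le N\Psi(\Lambda/N)\le\kappa\,\mathbb EB_\eta(|J|).\tag{15}$$

The estimators $\{0,1\}^N\to\Omega^N$ form a compact convex set, on which each risk is continuous and convex. Apply the minimax principle to the risks indexed by pairs $(\mathbf X^*,J)$ with $\mathbf X^*\in S_J$ and $|J|=s$. The first inequality in (15) gives $\mathcal R_s\le\Psi(B_\eta(s)/N)$.

Next apply the principle to the functions $\mathbb E\|\mathbf X^*-\widehat{\mathbf X}\|^2-\kappa B_\eta(|J|)$, with $J$ of any size. This gives the estimator that does not depend on $s$, and proves (i).

Under the hypotheses of (ii), $mp+kn=o(kn\log(p/k))$. Letting $\eta\to0$ slowly enough gives $B_\eta(kn)/N=(1+o(1))\rho$. Concavity implies $\Psi(\lambda\rho)\le\lambda\Psi(\rho)$ for $\lambda\ge1$. Hence $\mathcal R_{kn}\le(1+o(1))\Psi(\rho)$.

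**Lower bound.** It suffices to treat subsequences on which $\rho\to\rho_0\in[0,\infty)$. Let $m_0=\lfloor m/k\rfloor$. Since $m/k=\log(p/k)/\rho$, we have $m_0\to\infty$ and $km_0=(1-o(1))m$.

Fix $\epsilon\in(0,1/3)$. We first find finitely many fixed laws $\pi_l$ with $I(\pi_l)>0$, and weights $t_l$ with $t_lm_0\to\infty$, such that eventually

$$\sum_lt_l\le1,\qquad\sum_lt_lI(\pi_l)\le(1-\epsilon)\rho,\qquad\sum_lt_l\,\mathrm{mmse}(\pi_l)\ge(1-3\epsilon)\Psi(\rho).\tag{16}$$

If $\rho_0>0$, take a combination feasible in (10) at $\rho_0$ with value at least $(1-\epsilon/2)\Psi(\rho_0)$. Discard the terms with $t_lI(\pi_l)=0$, which contribute nothing by Lemma 4.3, and multiply the other weights by $1-2\epsilon$. Then (16) follows because $\Psi$ is continuous and positive at $\rho_0$.

If $\rho_0=0$, take one law with $\mathrm{mmse}(\pi_1)\ge(1-\epsilon)\kappa I(\pi_1)>0$, and set $t_1=(1-\epsilon)\rho/I(\pi_1)$. Then (16) follows from $\Psi(\rho)\le\kappa\rho$. Also $t_1m_0\to\infty$, because $\rho m_0\sim\log(p/k)$.

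Let $m_l=\lfloor t_lm_0\rfloor$ for $l\ge1$. Apply Lemma 4.2 with length $m_l$, with $U=V\sim\pi_l$, and with $Z\sim P_U$. It yields a list of $\lceil e^{(1+\epsilon)m_lI(\pi_l)}\rceil$ vectors whose uniform prior has Bayes risk at least $m_l(\mathrm{mmse}(\pi_l)-o(1))$.

Form all concatenations of one vector from each list, padded with zeros to length $m_0$. By (16), the logarithm of their number is at most

$$(1-\epsilon^2)\log(p/k)+O(1).$$

So eventually there are at most $\lfloor p/k\rfloor$ of them. Under the uniform prior the segments are independent, and the Bayes risk is at least $(1-3\epsilon-o(1))\,m_0\Psi(\rho)$.

Now choose $k$ disjoint groups of $m_0$ rows. For each group and each concatenated vector, create an atom equal to that vector divided by $R$ on the group, and zero elsewhere. Add zero atoms to reach a total of $p$. Each column of $\mathbf A$ selects one atom from each group, independently and uniformly, with coefficient $R$.

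The resulting matrices lie in $\mathcal S_{kn}$ and meet all the additional restrictions in (ii). Their $kn$ blocks are independent, so the Bayes risks add. Therefore

$$\mathcal R_{kn}\ge\frac{knm_0}{mn}\,(1-3\epsilon-o(1))\,\Psi(\rho).$$

Since $\epsilon$ is arbitrary, this matches the upper bound. The form for $\rho\to0$ follows from Lemma 4.3. □

## 5. CONCLUSIONS

Theorem 3.1 identifies every oracle inequality of the form proved in [1] that can hold over all candidate classes. Theorem 3.2 gives the asymptotically exact minimax risk of sparse dictionary models when locating the nonzero coefficients is the dominant cost.

These results are statistical. As in [1], the noise distribution is known, and the estimators are not computationally efficient for dictionary classes. They also need not return a member of the class. For a finite class and $a\ge1$, rounding to the nearest candidate multiplies the bound in (3) by at most nine, by the triangle inequality. We have not determined the exact region of constants for estimators that must return a candidate, nor the exact minimax constant when the dictionary term $mp$ is not negligible.
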